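\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,mathrsfs,xspace}

\newcommand{\DLR}{\ensuremath{\mathcal{DLR}}\xspace}
\newcommand{\DLRp}{\ensuremath{\mathcal{DLR}^{+}}\xspace}
\newcommand{\DLRpm}{\ensuremath{\mathcal{DLR}^{\pm}}\xspace}
\newcommand{\DLRz}{\ensuremath{\mathcal{DLR}^{z}}\xspace}
\newcommand{\KB}{\ensuremath{\mathcal{KB}}\xspace}
\newcommand{\Exp}{\textsc{ExpTime}\xspace}
\newcommand{\NExp}{\textsc{NExpTime}\xspace}
\newcommand{\T}{\mathscr{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\att}{\operatorname{att}}
\newcommand{\gob}{{\circledcirc}}
\newcommand{\lob}{{\odot}}
\newcommand{\RN}{R\!N}
\newcommand{\rn}[1]{\mathit{#1}}

\title{Extending \DLRpm with Overlapping Projections:\\
A Decidability Dichotomy for Projection Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

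\begin{abstract}
We determine which projection signatures, that is, which families of attribute sets available for relations and projections, make satisfiability decidable in the $n$-ary description logic \DLRp (with its 2017 semantics, over unrestricted models). They are exactly the signatures without a \emph{zigzag}, a pattern recognisable in polynomial time. These properly include the multitrees of \DLRpm, and they require no restriction on cardinalities, objectification or nominals. We also show that every signature other than a multitree is \NExp-hard. This bound is tight for zigzag-free signatures of arity three, in the absence of nominals and objectification.
\end{abstract}

\section{Introduction}

This paper presents \DLRz, a decidable fragment of the description logic \DLRp of Artale and Franconi~\cite{AF16}. Their fragment \DLRpm is \Exp-complete, also with ABoxes~\cite{AFPS17}. It requires the attribute sets used in a knowledge base, its \emph{projection signature}, to form a multitree, and it limits the use of cardinalities greater than one. \DLRz extends it in these respects:
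\begin{itemize}
\item projections of a relation may overlap: e.g., a relation \texttt{Exam} with attributes \texttt{student}, \texttt{course}, \texttt{slot} may have the two keys $\{\texttt{student},\texttt{course}\}$ and $\{\texttt{student},\texttt{slot}\}$, and both may take part in inclusion dependencies;
\item overlaps may be nested to any depth: e.g., a relation over $a,b,c,d,e$ may be projected on $\{a,b,c\}$, on $\{a,b,d\}$ and on $\{a,e\}$;
\item every projection may carry any cardinality;
\item nominals, and hence ABoxes, may be combined with all of the above and with global and local objectification.
\end{itemize}

The only requirement is that the projection signature contain no \emph{zigzag} (Definition~\ref{def:zigzag}). We prove that this condition is exact. Without a zigzag, satisfiability is decidable (Theorem~\ref{th:dec}). Over every fixed signature with a zigzag it is undecidable, even if the only number used is~1 (Theorem~\ref{th:undec}). Thus no condition on the projection signature alone yields a larger decidable fragment. Throughout, models may be infinite, and a projection contains only tuples that come from the projected relation, as in~\cite{AFPS17}.

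Overlaps have a price: every fixed signature that is not a multitree is \NExp-hard (Theorem~\ref{th:hard}). So the \Exp bound for \DLRpm extends to no further signature unless $\Exp=\NExp$. We match this lower bound for zigzag-free signatures of arity three, for knowledge bases without nominals and objectification (Theorem~\ref{th:ternary}). For the whole of \DLRz our procedure gives decidability but no upper complexity bound.

\section{Syntax of the Description Logic \DLRp}
\label{sec:syntax}

Let $\U$ be a finite set of attributes. Each relation name $\RN$ has a signature $\tau(\RN)\subseteq\U$ with at least two elements. We assume that renaming axioms have been eliminated by choosing canonical attribute names, as in~\cite{AF16}. Concepts and relations are given by
\begin{align*}
C\ \to\ & \top\mid\bot\mid C\!N\mid\{o\}\mid\neg C\mid C_1\sqcap C_2\mid C_1\sqcup C_2\mid
 \exists^{\lessgtr k}[p]R\mid\gob R\mid\lob\RN\\
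R\ \to\ & \RN\mid R_1\setminus R_2\mid R_1\sqcap R_2\mid R_1\sqcup R_2\mid\sigma_{p:C}R\mid
 \exists^{\lessgtr k}[X]R .
\end{align*}
Here $C\!N$ is a concept name, $o$ is an individual name, $\lessgtr$ is $\le$ or $\ge$, and $k\ge1$ is written in binary. Moreover $p\in\tau(R)$, $X\subsetneq\tau(R)$ and $|X|\ge2$. The operands of a Boolean operator have the same signature. A projection $\exists^{\lessgtr k}[X]R$ has signature $X$, and the other relation constructors preserve signatures. We write $\exists$ for $\exists^{\ge1}$.

A \emph{knowledge base} is a finite set of inclusions $C_1\sqsubseteq C_2$ and $R_1\sqsubseteq R_2$, where $\tau(R_1)=\tau(R_2)$. Nominals $\{o\}$ are an addition to the language of~\cite{AF16}. They capture the ABoxes of~\cite{AFPS17}: for instance, $\RN(p_1{:}o_1,\dots,p_n{:}o_n)$ becomes
$\{o_1\}\sqsubseteq\exists[p_1]\sigma_{p_2:\{o_2\}}\cdots\sigma_{p_n:\{o_n\}}\RN$.

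For a running example, let $\tau(\rn{Exam})=\{a,b,c\}$, standing for student, course and slot. The \emph{key axioms}
\[
\exists[a,b]\rn{Exam}\sqsubseteq\exists^{\le1}[a,b]\rn{Exam},\qquad
\exists[a,c]\rn{Exam}\sqsubseteq\exists^{\le1}[a,c]\rn{Exam}
\]
say that a student has at most one slot per course and at most one course per slot.

\section{Semantics}

For nonempty $X\subseteq\U$, an \emph{$X$-tuple} over $\Delta$ is a function $t\colon X\to\Delta$. We write $t[p]$ for its values and $t[Y]$ for its restrictions. An interpretation $\I$ has a nonempty domain $\Delta$. It assigns an element to each individual name, a subset of $\Delta$ to each concept name, and a set of $\tau(\RN)$-tuples to each $\RN$. It also has injective \emph{objectification functions} $\imath$ and $\ell_{\RN}$, from the set of all tuples over $\Delta$ to $\Delta$. Boolean operators and inclusions have their usual meaning, and
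\begin{align*}
\{o\}^\I&=\{o^\I\},\qquad (\gob R)^\I=\imath(R^\I),\qquad(\lob\RN)^\I=\ell_{\RN}(\RN^\I),\\
(\sigma_{p:C}R)^\I&=\{t\in R^\I\mid t[p]\in C^\I\},\\
(\exists^{\lessgtr k}[p]R)^\I&=\{v\in\Delta\mid |\{t\in R^\I\mid t[p]=v\}|\lessgtr k\},\\
(\exists^{\lessgtr k}[X]R)^\I&=\{t'\mid 1\le|\{t\in R^\I\mid t[X]=t'\}|\lessgtr k\}.
\end{align*}
The bound ``$1\le$'' in the last line follows~\cite{AFPS17}. In~\cite{AF16}, an at-most projection also contains the tuples with no extension in $R$. Our positive results concern the semantics displayed here. The lower bounds hold under both readings, because they use at-most projections of relations only in key axioms.

\begin{proposition}\label{prop:fo}
Every satisfiable knowledge base has a countable model, and the unsatisfiable knowledge bases are recursively enumerable (r.e.). Concept satisfiability, relation satisfiability and non-entailment reduce to knowledge base satisfiability without introducing new relation signatures.
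\end{proposition}
\begin{proof}
The semantics translates into first-order logic with equality. An objectification function becomes a family of injective function symbols with disjoint ranges, one for each nonempty $X\subseteq\U$. The L\"owenheim--Skolem and completeness theorems give the first claim. For the second, take a fresh $o$ and add $\{o\}\sqsubseteq D$. Here $D$ is $C$ or $\exists[p]R$ for satisfiability, and $C_1\sqcap\neg C_2$ or $\exists[p](R_1\setminus R_2)$ for non-entailment.\qed
\end{proof}

The undecidability of full \DLRp is noted in~\cite{AF16}, on the basis of results on functional and inclusion dependencies~\cite{Mit83,CV85,CDL01}. Those results do not classify the signatures responsible for it.

\section{The \DLRz fragment of \DLRp}

A \emph{projection signature} is a family $\T$ of nonempty subsets of $\U$ containing all singletons. Unused attributes can be discarded, so we assume that $\U\neq\emptyset$ and that each attribute lies in a member with at least two elements. The \emph{arity} of $\T$ is the largest size of a member. A knowledge base is \emph{over} $\T$ if the signatures of all its relation expressions, including subexpressions, belong to $\T$.

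Two members of $\T$ \emph{overlap} if they intersect, are incomparable under inclusion, and have a common superset in $\T$. The \emph{multitree} condition of~\cite{AF16} asks the Hasse diagram of $\T$ to be a tree below each member. This is equivalent to the absence of overlaps. Indeed, an overlap gives two paths from the common superset to a singleton, and two different paths with the same ends contain an overlapping pair.

A \emph{walk} is a sequence of members of $\T$ in which consecutive sets are comparable (possibly equal). Connectedness and components of a subfamily of $\T$ refer to walks within that subfamily. For nonempty $P\subseteq\U$, let $\T[P]=\{X\in\T\mid P\subseteq X\}$.

\begin{definition}\label{def:zigzag}
A \emph{zigzag} consists of distinct attributes $p,q$ and a walk $X_0,\dots,X_n$, with $n\ge2$, such that:
\begin{enumerate}
\item $X_0$ contains $p$ but not $q$, the sets $X_1,\dots,X_{n-1}$ contain both, and $X_n$ contains $q$ but not $p$;
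\item no $X_i$ is a subset of the \emph{core} $P=\bigcap K$, where $K$ is the component of $\T[\{p,q\}]$ containing $X_1$.
\end{enumerate}
\DLRz consists of the knowledge bases over zigzag-free projection signatures.
\end{definition}

Intuitively, an attribute outside the core lets any number of tuples share their core values. The walk then carries that number from a $p$-value to a $q$-value.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item Zigzag-freeness is decidable in polynomial time.
\item Every multitree is zigzag-free.
\item A signature of arity at most three has a zigzag iff it contains a triple together with all three of its pairs.
\item Suppose $\U\in\T$, and let $S_p$ consist of the members containing $p$ other than $\{p\}$ and $\U$. If any two families $S_p$ are nested or disjoint, then $\T$ is zigzag-free.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) For each $p$, $q$ and $K$, compute $P$, discard its subsets, and solve a reachability problem.

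For the other items, note that a zigzag has $X_0\subsetneq X_1$ and $X_n\subsetneq X_{n-1}$, and that $X_0$ and $X_n$ are not singletons.

(2) In a multitree, the members of $K$ below a given one form a chain. Comparable members give chains with the same least element. So $K$ has a least member, which is $P$. Now $X_0$ and $P$ contain $p$, lie below $X_1$ and are incomparable, which is an overlap.

(3) The inner sets of a zigzag properly contain $P\supseteq\{p,q\}$. Hence they all equal one triple $\{p,q,r\}$, and $P=\{p,q\}$. As $K\ne\{X_1\}$, we have $\{p,q\}\in\T$. Also $X_0=\{p,r\}$ and $X_n=\{q,r\}$. Conversely, if the triple and its three pairs are present, this walk is a zigzag.

(4) A zigzag has $X_0\in S_p\setminus S_q$ and $X_n\in S_q\setminus S_p$. So $S_p\cap S_q=\emptyset$, and $X_1=\U=P$, a contradiction.\qed
\end{proof}

In examples we omit singletons and write sets as words. The running example has signature $\{ab,ac,abc\}$. It is zigzag-free and is not a multitree, so \DLRz properly contains \DLRpm. Adding $bc$ creates a zigzag. A cycle of overlaps is not needed for this: $\{ab,bc,cd,abcd\}$ has the zigzag $ab,abcd,cd$, with core $bc$.

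\DLRpm also confines cardinalities greater than one to single edges of the Hasse diagram. Whether decidability survives without this condition is asked in~\cite{AFPS17}; \DLRz has no such condition. Our classification concerns the attribute sets that may be used, with all constructors available on them. Conditions on the form of the axioms, such as acyclicity of the functional dependencies in the presence of typed inclusion dependencies~\cite{CK84}, are a separate source of decidability.

\section{Mapping \DLRz to Diagrams}
\label{sec:mapping}

The mapping of~\cite{AF16}, which builds on~\cite{CDL98}, reifies every projection and links the reifications by functions. We start from the same idea. Overlaps raise two new requirements: different chains of projections must agree, and different objects must not represent the same tuple. We therefore map to commuting diagrams of sets, and show how to enumerate the satisfiable constraints on such diagrams. Counting in $\mathbb N\cup\{\omega\}$, naming finitely many exceptional objects, and obtaining decidability from two enumerations are ideas familiar from two-variable logic with counting~\cite{GOR97,PH05}.

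\subsection{The mapping}

A \emph{cell} of $\T$ is a component $c$ of $\T[P]$, for some nonempty $P$. Its attributes are $\att(c)=\bigcap c$, and $c$ is also a component of $\T[\att(c)]$. We order cells by putting $d\le c$ iff $c\subseteq d$. Each $X\in\T$ gives a cell $[X]=\T[X]$ with attributes $X$, and $[X]\le c$ iff $X\subseteq\att(c)$. We write $[p]$ for $[\{p\}]$. The remaining cells are implicit projections: for instance, $\{abc,abd,abcd\}$ has a cell with attributes $ab$.

\begin{lemma}\label{lem:cells}
Let $d,d'\le c$ be cells.
\begin{enumerate}
\item $d\le d'$ iff $\att(d)\subseteq\att(d')$. In particular, $d<c$ implies $\att(d)\subsetneq\att(c)$.
\item If $P=\att(d)\cap\att(d')$ is nonempty, then $d$ and $d'$ have a greatest lower bound, whose set of attributes is $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) One direction is immediate. If $\att(d)\subseteq\att(d')$, then $d'$ is a connected subfamily of $\T[\att(d)]$. It meets the component $d$, since both contain $c$. So $d'\subseteq d$.

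(2) Let $b$ be the component of $\T[P]$ containing $c$. It contains $d$ and $d'$, so $b\le d,d'$ and $\att(b)=P$. By (1), every common lower bound is below $b$.\qed
\end{proof}

The \emph{cell graph} $H$ has the cells as vertices. It has an arrow $c\to d$ when $d$ is a \emph{child} of $c$, that is, a maximal cell strictly below $c$.

A \emph{diagram} $M$ on a finite directed acyclic graph has a countable, possibly empty, set $M_c$ for each vertex $c$, and a function $a\colon M_c\to M_d$ for each arrow $a\colon c\to d$. Any two paths with the same ends must induce the same function. We regard the sets $M_c$ as disjoint. Two distinct elements of $M_c$ are \emph{twins} if they agree on all arrows leaving $c$. (If no arrow leaves $c$, any two distinct elements are twins.) In a \emph{coloured} diagram each vertex has its own finite set of colours, and each element has one of them.

Let \KB be over $\T$, and let $N\ge2$ exceed all numbers in \KB. In this subsection, $C$ and $R$ range over the subexpressions of \KB. The colour of $x\in M_c$ consists of
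\begin{itemize}
\item a set $\lambda_p(x)$ of concepts, its \emph{label}, for each $p\in\att(c)$;
\item a number $\#_R(x)\in\{0,\dots,N\}$ for each $R$ with $c\le[\tau(R)]$.
\end{itemize}
When $c=[\tau(R)]$ this number must be $0$ or $1$, and $x$ \emph{satisfies} $R$ if it is $1$. We map \KB to the following conditions $\gamma(\KB)$ on coloured diagrams on $H$.

\begin{description}
\item[(D1)] For $x\in M_{[p]}$, the label $\lambda_p(x)$ respects $\top$, $\bot$, the Boolean operators and the concept inclusions. It contains $\exists^{\lessgtr k}[p]R$ iff $\#_R(x)\lessgtr k$.

For $x\in M_{[X]}$ with $|X|\ge2$, satisfaction of relations of signature $X$ respects the Boolean operators and the relation inclusions. The element $x$ satisfies such a relation $\sigma_{p:C}R$ iff it satisfies $R$ and $C\in\lambda_p(x)$. It satisfies $\exists^{\lessgtr k}[X]R$ iff $1\le\#_R(x)\lessgtr k$.

\item[(D2)] Each arrow $a\colon c\to d$ preserves $\lambda_p$ for $p\in\att(d)$. If $c\le[\tau(R)]$, then for all $y\in M_d$,
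\begin{equation}\label{eq:sum}
\#_R(y)=\min\Bigl(N,\sum_{a(x)=y}\#_R(x)\Bigr).
\end{equation}

\item[(D3)] There are no twins at cells with two or more attributes.

\item[(D4)] For each label, the number of elements of $M_{[p]}$ carrying it is independent of $p$. Each nominal is in the label of exactly one element of $M_{[p]}$.

Further, let $\Gamma$ be either the (possibly empty) set of all concepts $\gob R$ in \KB, or a singleton $\{\lob\RN\}$ with $\lob\RN$ in \KB. The \emph{$\Gamma$-pattern} of $x\in M_{[p]}$ is $\Gamma\cap\lambda_p(x)$. The $\Gamma$-pattern of $x\in M_{[X]}$, $|X|\ge2$, is the set of members of $\Gamma$ whose argument $x$ satisfies. Each nonempty pattern occurs equally often in $M_{[p]}$ and in $\bigcup_{|X|\ge2}M_{[X]}$, and the empty pattern occurs infinitely often in $M_{[p]}$.
\end{description}

\begin{lemma}\label{lem:map}
For any $\T$, a knowledge base \KB over $\T$ is satisfiable iff some coloured diagram on $H$ satisfies $\gamma(\KB)$.
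\end{lemma}
\begin{proof}
($\Rightarrow$) Take a countable model. Let $M_c$ consist of all $\att(c)$-tuples, and let arrows act by restriction. Let $\lambda_p(x)$ collect the concepts containing $x[p]$. Let $\#_R(x)$ be the number of extensions of $x$ in $R^\I$, truncated at $N$. Then (D1) and (D2) hold. If $|\att(c)|\ge2$, each attribute of $c$ belongs to a child of $c$, which gives (D3).

The first part of (D4) is clear. For the rest, the objectification function of $\Gamma$ is injective. It therefore maps the tuples with a given nonempty pattern bijectively to the elements with that pattern. The identifiers of unary tuples have the empty pattern. There are infinitely many of them, because the injectivity of $\imath$ forces $\Delta$ to be infinite.

($\Leftarrow$) By (D4), there are a countably infinite set $\Delta$ with labels $\lambda(v)$, and label-preserving bijections $M_{[p]}\to\Delta$ for all $p$. For $x\in M_c$, define an $\att(c)$-tuple $\hat x$ by sending $x$ along a path to $M_{[p]}$ and then into $\Delta$, for each $p\in\att(c)$. As paths commute, arrows act on these tuples by restriction. By (D3) and induction on $c$, the map $x\mapsto\hat x$ is injective on each $M_c$.

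Put $\hat R=\{\hat x\mid x\text{ satisfies }R\}$. Applying (D2) along a path, and using injectivity, we obtain for $y\in M_c$, $p\in\att(c)$ and $c\le[\tau(R)]$:
\begin{equation}\label{eq:truth}
\lambda_p(y)=\lambda(\hat y[p]),\qquad
\#_R(y)=\min\bigl(N,|\{t\in\hat R\mid t[\att(c)]=\hat y\}|\bigr).
\end{equation}
Interpret concept and individual names by the labels, and $\RN$ by $\widehat{\RN}$. For each $\Gamma$, let its objectification function map the tuples $\hat x$ (with $x\in M_{[X]}$, $|X|\ge2$) of each nonempty pattern bijectively to the elements of that pattern. Let it map all other tuples injectively to elements of empty pattern. This is possible by (D4). The remaining objectification functions are arbitrary injections.

A simultaneous induction gives $C^\I=\{v\mid C\in\lambda(v)\}$ and $R^\I=\hat R$. Names, nominals and objectification are correct by construction. The other cases follow from (D1) and~\eqref{eq:truth}. For a projection on $X$ we also use that an $X$-tuple with an extension in $\hat R$ equals $\hat y$ for some $y\in M_{[X]}$. Finally, the inclusions hold by (D1).\qed
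\end{proof}

\subsection{Enumerating satisfiable specifications}

The \emph{census} of a coloured diagram gives the number, in $\mathbb N\cup\{\omega\}$, of elements of each colour. A \emph{specification} on a graph fixes the sets of colours and prescribes:
\begin{itemize}
\item the census;
\item finitely many \emph{local constraints}. Such a constraint names an arrow $a\colon c\to d$ and a colour of $d$. It requires of each element of that colour a Boolean combination of statements ``at least $k$ of its $a$-preimages have a colour in $S$'';
\item a set of \emph{forbidden pairs} of colours, possibly equal, which twins must not have.
\end{itemize}
Condition (D1) selects the admissible colours. Condition (D2) is a set of local constraints, since~\eqref{eq:sum} depends only on the number of preimages of each colour truncated at $N$. Condition (D3) is a set of forbidden pairs, and (D4) is a decidable property of the census.

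Call a graph \emph{enumerable} if its satisfiable specifications are r.e. At an isolated vertex, the forbidden pairs can be checked from the census. So graphs without arrows are enumerable, and isolated vertices may be added or removed freely. We give two further closure properties. Both are effective: they build an enumeration procedure from the given ones.

A \emph{root} of a graph is a vertex reachable from every vertex. If $r$ is a root, the \emph{fibre} of $y\in M_r$ is the subdiagram consisting of $y$ and all elements mapped to it.

\begin{lemma}\label{lem:root}
If $G$ has a root $r$ and $G-r$ is enumerable, then $G$ is enumerable.
\end{lemma}
\begin{proof}
Take a specification with census $\nu$. Check its forbidden pairs at $r$ from $\nu$, and discard them. A diagram is the disjoint union of its fibres. An element lies in the same fibre as its preimages, and twins at a vertex other than $r$ share a fibre. So the local constraints and the remaining forbidden pairs are respected iff they are respected in every fibre.

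Let $\mathcal V$ be the set of censuses of single fibres that respect them. A single fibre is one element at $r$ together with an arbitrary diagram on $G-r$, and it has the same twins as that diagram. Its census decides the local constraints on arrows into $r$. Hence $\mathcal V$ is r.e.

The specification is satisfiable iff $\nu$ is the sum of a countable family of members of $\mathcal V$. We claim that this holds iff
\[
\nu=\nu_1+\dots+\nu_k+\omega\cdot(\mu_1+\dots+\mu_l)
\]
for some $k,l\ge0$ and $\nu_i,\mu_j\in\mathcal V$, where $\omega\cdot0=0$. Such an expression is a countable sum. Conversely, given a family with sum $\nu$, take as the $\nu_i$ its members that are nonzero at some colour where $\nu$ is finite. There are finitely many of them. For each colour at which $\nu$ is $\omega$ and $\sum_i\nu_i$ is finite, some other member is nonzero there; take it as a $\mu_j$. This proves the claim, and the displayed condition is r.e.\qed
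\end{proof}

\begin{lemma}\label{lem:match}
Let $L_1,L_2$ be countable sets using the same finite set of colours. Let $\rho_i$ be a function on $L_i$ taking infinitely many values on each colour. Then there is a colour-preserving bijection $f\colon L_1\to L_2$ such that $x\mapsto(\rho_1(x),\rho_2(f(x)))$ is injective.
\end{lemma}
\begin{proof}
Enumerate the disjoint union of $L_1$ and $L_2$. At each step take the first unmatched element. Match it with an element of the same colour on the other side, whose $\rho$-value differs from those of the finitely many elements already matched on that side. Each new pair then differs from all earlier pairs in one coordinate.\qed
\end{proof}

\begin{lemma}\label{lem:glue}
Let $G=(V,E_1\uplus E_2)$ and $G_i=(V,E_i)$. Suppose that any sets and functions forming a diagram on both $G_1$ and $G_2$ form a diagram on $G$. If $G_1$ and $G_2$ are enumerable, then so is $G$.
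\end{lemma}
\begin{proof}
To \emph{refine} a specification is to split each colour into finitely many, to choose a census that adds up to the old one, and to read the other constraints through the old colours. The refinements of a specification can be enumerated.

For $x\in M_c$, let $\rho_i(x)$ be the tuple of its images under the arrows of $E_i$ leaving $c$. Call a colour \emph{$i$-spread} if $\rho_i$ takes infinitely many values on it.

It is r.e.\ whether a specification on $G_i$ has a model in which given colours are $i$-spread. Indeed, a colour $s$ is $i$-spread iff a single arrow $a\in E_i$ has an infinite image on $s$. Guess $a$ for each given $s$. Refine the colours of its target by a bit, which a local constraint makes true exactly on that image, and choose a census giving the bit to $\omega$ elements.

Now let $\Sigma$ be a specification on $G$. A \emph{certificate} consists of finite sets $Z_1(c),Z_2(c)$ of names for each vertex $c$, together with a refinement of $\Sigma$ in which each colour $s$ of $c$ is split into the colours
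\[
(s,z_1,z_2),\qquad z_i\in Z_i(c)\cup\{\star\}.
\]
It determines a specification $\Sigma_1$ on $G_1$, with the refined census and the refined local constraints for $E_1$. The pair $(s,z_1,z_2),(s',z_1',z_2')$ is forbidden in $\Sigma_1$ exactly when
\begin{itemize}
\item $z_1\ne z_1'$, or
\item $z_2=z_2'\ne\star$ and the pair $s,s'$ is forbidden in $\Sigma$.
\end{itemize}
Define $\Sigma_2$ symmetrically. The certificate is \emph{good} if each $\Sigma_i$ has a model in which every colour $(s,\star,\star)$ of nonzero census is $i$-spread. Good certificates are r.e., so it suffices to show that $\Sigma$ is satisfiable iff one exists.

($\Rightarrow$) Take a model of $\Sigma$. For each colour $s$ of each vertex $c$, choose a maximal set $Q_s$ of elements of colour $s$ on which both $\rho_1$ and $\rho_2$ are injective. Let $Z_i(c)$ be the union of the sets $\rho_i(Q_s)$ over the colours $s$ of $c$ with $Q_s$ finite. Refine the colour of $x$ by putting $z_i=\rho_i(x)$ if this value is in $Z_i(c)$, and $z_i=\star$ otherwise. Use the resulting census.

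If $Q_s$ is finite, then by maximality $(s,\star,\star)$ does not occur. If $Q_s$ is infinite, all but finitely many of its elements receive $(s,\star,\star)$, so this colour is both 1-spread and 2-spread. Twins in $G_1$ have equal $\rho_1$, hence equal $z_1$. If they also have equal $z_2\neq\star$, they are twins in $G$, so their old colours are not forbidden in $\Sigma$. Thus the restriction to $G_1$ satisfies $\Sigma_1$, and likewise for $G_2$.

($\Leftarrow$) Take models $M^1,M^2$ witnessing goodness. They have the same census. At each vertex $c$, identify $M^1_c$ with $M^2_c$ by a colour-preserving bijection. Choose it by Lemma~\ref{lem:match} on the union of the colours $(s,\star,\star)$, and arbitrarily elsewhere. By hypothesis the result is a diagram on $G$. It has the census of $\Sigma$ and satisfies its local constraints.

Twins in this diagram are twins in both $M^1$ and $M^2$. So their colours have the form $(s,z_1,z_2)$ and $(s',z_1,z_2)$. The choice of bijection excludes $z_1=z_2=\star$. If $z_2\ne\star$, then $\Sigma_1$ shows that $s,s'$ is not forbidden in $\Sigma$. If $z_1\ne\star$, then $\Sigma_2$ does.\qed
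\end{proof}

\subsection{Decomposing the cell graph}

Let $e,e'$ be distinct children of a cell $c$ that share an attribute, and let $b$ be their greatest lower bound. A \emph{diamond} with \emph{top} $c$ and \emph{bottom} $b$ consists of two paths from $c$ to $b$, one through $e$ and one through $e'$. A \emph{flip} replaces, within a path, one side of a diamond by the other.

\begin{lemma}\label{lem:flip}
Any two paths in $H$ with the same ends are related by a sequence of flips.
\end{lemma}
\begin{proof}
We use induction on the common start $c$. Let $d$ be the common end. If $c=d$ there is nothing to prove, and if the first arrows coincide the induction hypothesis applies. Otherwise they lead to distinct children $e,e'\ge d$, whose greatest lower bound $b$ satisfies $b\ge d$. Fix paths from $e$ to $b$, from $e'$ to $b$, and from $b$ to $d$. By induction, the given paths can be flipped into the resulting two paths through $b$. These differ by one flip.\qed
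\end{proof}

Let $V$ be an upward closed set of cells. On the arrows within $V$, take the least equivalence that puts the arrows of each diamond within $V$ in one class. Its classes are the \emph{$V$-blocks}. We also view a block as a graph on the ends of its arrows.

Suppose a path lies in a union $E$ of $V$-blocks. Any diamond along which it can be flipped lies within $V$ and shares an arrow with it, so the diamond lies in one of these blocks. With Lemma~\ref{lem:flip} this gives:
\begin{description}
\item[(F1)] if a path lies in $E$, so do all paths of $H$ with the same ends;
\item[(F2)] sets and functions forming a diagram on each block of $E$ form a diagram on $E$.
\end{description}
The next lemma is the only step of the decidability proof that uses zigzag-freeness.

\begin{lemma}\label{lem:block}
If $\T$ is zigzag-free, every $V$-block has a root.
\end{lemma}
\begin{proof}
A block $B$ containing no diamond is a single arrow. Otherwise $B$ is a union of diamonds, any two of which are joined by a chain of diamonds in $B$ in which neighbours share an arrow. Choose a diamond $D_0$ of $B$ whose bottom $g$ is minimal.

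\smallskip\noindent\emph{Every bottom is $\ge g$.}
Suppose not. Take a chain $D_0,\dots,D_n$, with tops $c_i$ and bottoms $b_i$, such that $b_i\ge g$ for $i<n$ and $b_n\not\ge g$. By minimality, $g$ and $b_n$ are incomparable. Both lie below the target of an arrow shared by $D_{n-1}$ and $D_n$. So Lemma~\ref{lem:cells} gives attributes
\[
p\in\att(g)\setminus\att(b_n),\qquad q\in\att(b_n)\setminus\att(g).
\]
Let $j<n$ be the last index with $q\notin\att(b_j)$. For $j\le i<n$, let $z_i\to m_i$ be an arrow shared by $D_i$ and $D_{i+1}$. Since $m_i\ge b_i$ and $m_i\ge b_{i+1}$, we have $p,q\in\att(m_i)$.

Recall that cells are connected subfamilies of $\T$. As such, $c_i\cup c_{i+1}\subseteq z_i\subseteq m_i$. Hence $Z=z_j\cup\dots\cup z_{n-1}$ is connected, and $Z$ and all the $m_i$ lie in one component $K$ of $\T[\{p,q\}]$. Put $P=\bigcap K$. Then $P\subseteq\att(m_i)\subsetneq\att(z_i)$, so no member of $Z$ is a subset of $P$.

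Let $e,e'$ be the children of $c_j$ in $D_j$, where $m_j$ is on the side of $e'$. Then $P\subseteq\att(m_j)\subseteq\att(e')$. Distinct children are incomparable, so $\att(e)\not\subseteq\att(e')$, and therefore no member of $e$ is a subset of $P$. From $\att(e)\cap\att(e')=\att(b_j)$ we get $p\in\att(e)$ and $q\notin\att(e)$. Now $e$ is connected and contains $c_j\subseteq Z$. So there is a walk in $e$ from a member of $Z$ to a set lacking $q$. Stop it at the first such set.

The same argument for $D_n$ and $m_{n-1}$ gives a walk from a member of $Z$, through sets that contain $q$ and are not subsets of $P$, up to a first set lacking $p$. Joining the two walks within $Z$ produces a zigzag with core $P$, a contradiction.

\smallskip\noindent\emph{The cell $g$ is a root.}
All vertices of $B$ are now known to be $\ge g$. We show that, for every diamond of $B$, all paths from its top to $g$ lie in $B$. For $D_0$ this follows from (F1). Suppose it holds for $D$, and let $D'$ share an arrow $a$ with $D$. Some path from the top of $D$ to $g$ uses $a$, so the target of $a$ reaches $g$ within $B$. Hence the top of $D'$ reaches $g$ within $B$, and (F1) applies again. Finally, every vertex of $B$ lies on a path from the top of one of its diamonds to $g$.\qed
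\end{proof}

We can now prove the positive half of the dichotomy.

\begin{theorem}\label{th:dec}
There is an algorithm which, given a zigzag-free projection signature $\T$ and a knowledge base \KB over $\T$, decides whether \KB is satisfiable. Arbitrary cardinalities, nominals and both kinds of objectification are allowed.
\end{theorem}
\begin{proof}
We show that $(V,E)$ is enumerable whenever $V$ is upward closed and $E$ is a union of $V$-blocks. The induction is on $|V|$, and then on the number of blocks. The case $E=\emptyset$ is trivial. If $E$ has several blocks, split it into two smaller unions of blocks and apply (F2) and Lemma~\ref{lem:glue}.

If $E$ is one block, it has a root $g$ by Lemma~\ref{lem:block}. The set $V'=\{c\mid c>g\}$ is upward closed and smaller than $V$. Let $E'$ be $E$ without the arrows into $g$. Then $E'$ consists of the arrows of $E$ within $V'$. It is a union of $V'$-blocks, because each $V'$-block is contained in a $V$-block. By induction $(V',E')$ is enumerable. Up to isolated vertices, Lemma~\ref{lem:root} now shows that $(V,E)$ is enumerable.

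In particular $H$ is enumerable, by a procedure computable from $\T$. Run through the censuses satisfying (D4) and, in parallel, search for a confirmation that one of them is satisfiable together with (D1)--(D3). By Lemma~\ref{lem:map}, this search succeeds iff \KB is satisfiable. Running it alongside the enumeration of Proposition~\ref{prop:fo} decides the problem.\qed
\end{proof}

\section{Mapping Counter Machines and Tilings to \DLRp}

Call a knowledge base \emph{plain} if it has no nominals, no objectification, and no number other than~1. Plain knowledge bases meet the cardinality condition of \DLRpm, so the lower bounds below are due to the signature alone.

Let $R,S$ be relations with comparable signatures, the smaller being $X$. We write $R\Rightarrow S$ for $\exists[X]R\sqsubseteq\exists[X]S$, where the projection of a relation on its whole signature means the relation itself. We write $R\Leftrightarrow S$ for $R\Rightarrow S$ and $S\Rightarrow R$ together with, if the signatures differ, the key axiom for $X$ on the wider relation. Thus $R\Leftrightarrow S$ says that agreement on $X$ is a bijection between $R$ and $S$.

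A \emph{two-counter machine} has an initial state $s_0$ and a halting state $h$. Each other state $s$ has one instruction. It is either ``increment counter $j$ and go to $s'$'', or ``if counter $j$ is zero go to $s'$, else decrement it and go to $s''$''. Whether a machine runs forever from empty counters is $\Pi^0_1$-complete~\cite{Min67}. We store counters as sizes of sets and pass them along an alternating chain of bijections. This device comes from Pratt-Hartmann's undecidability proof for two-variable logic with counting and two equivalences~\cite{PH15}. What we add is that any zigzag supports it.

\begin{theorem}\label{th:undec}
For every fixed projection signature $\T$ with a zigzag, satisfiability over $\T$ is $\Pi^0_1$-complete, already for plain knowledge bases.
\end{theorem}
\begin{proof}
Membership follows from Proposition~\ref{prop:fo}. Let $p,q,X_0,\dots,X_n,K,P$ be as in Definition~\ref{def:zigzag}. For $u\in\{p,q\}$, let $\bar u$ be the other attribute. Put $X^p_l=X_l$ and $X^q_l=X_{n-l}$, so that $X^u_n=X^{\bar u}_0$. Fix walks $W^u_0,\dots,W^u_m$ in $K$, with $m\ge1$, that start at $X^u_1$ and visit every member of $K$. Then $W^u_0\cap\dots\cap W^u_m=P$. All these sets have at least two attributes.

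Given a machine, we use a concept name $A^u_s$ for each $u$ and each state $s$. For each $u$ and each counter $j\in\{1,2\}$ we use these relation names:
\begin{itemize}
\item $\rn{In}^u_j$ and $\rn{Out}^u_j$ of signature $X^u_0$, and $T^u_{j,l}$ of signature $X^u_l$ for $0<l<n$;
\item $L^u_{j,l}$ of signature $W^u_l$ for $0<l<m$, and $\rn{Next}^u$ of signature $W^u_m$.
\end{itemize}
The following axioms transport the counters:
\begin{gather}
\rn{Out}^u_j\Leftrightarrow T^u_{j,1}\Leftrightarrow\dots\Leftrightarrow T^u_{j,n-1}\Leftrightarrow\rn{In}^{\bar u}_j,\label{ax:carry}\\
T^u_{j,1}\Rightarrow L^u_{j,1}\Rightarrow\dots\Rightarrow L^u_{j,m-1}\Rightarrow\rn{Next}^u,\label{ax:anchor}\\
\top\sqsubseteq\exists^{\le1}[p]\rn{Next}^u\sqcap\exists^{\le1}[q]\rn{Next}^u.\label{ax:next}
\end{gather}
Read $\exists^{=0}$ as $\neg\exists$, and $\exists^{=1}$ as the conjunction of $\exists$ and $\exists^{\le1}$. For $\alpha,\beta\in\{0,1\}$, abbreviate
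\begin{align*}
\rn{Ch}^u_j(\alpha,\beta)&=\exists^{=\alpha}[u](\rn{Out}^u_j\setminus\rn{In}^u_j)\sqcap\exists^{=\beta}[u](\rn{In}^u_j\setminus\rn{Out}^u_j),\\
\rn{Do}^u_j(\alpha,\beta,s)&=\rn{Ch}^u_j(\alpha,\beta)\sqcap\rn{Ch}^u_{3-j}(0,0)\sqcap\exists[u]\sigma_{\bar u:A^{\bar u}_s}\rn{Next}^u.
\end{align*}
An increment at $s$ gives the axiom $A^u_s\sqsubseteq\rn{Do}^u_j(1,0,s')$, and a test gives
\[
A^u_s\sqcap\neg\exists[u]\rn{In}^u_j\sqsubseteq\rn{Do}^u_j(0,0,s'),\qquad
A^u_s\sqcap\exists[u]\rn{In}^u_j\sqsubseteq\rn{Do}^u_j(0,1,s'').
\]
Finally, add $A^u_h\sqsubseteq\bot$ and $\top\sqsubseteq\exists[q]\sigma_{p:C_0}\rn{Start}$. Here $\rn{Start}$ is a fresh relation of signature $X_1$, and $C_0=A^p_{s_0}\sqcap\neg\exists[p]\rn{In}^p_1\sqcap\neg\exists[p]\rn{In}^p_2$. This knowledge base is plain and over $\T$. We show that it is satisfiable iff the machine runs forever.

($\Rightarrow$) In a model, say that $(v,u)$ \emph{represents} the configuration $(s,k_1,k_2)$ if $v\in A^u_s$ and exactly $k_j$ tuples of $\rn{In}^u_j$ have $u$-value $v$, for $j=1,2$. The initial configuration is represented, and no halting configuration is.

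Let $(v,u)$ represent a configuration with successor $(s',k_1',k_2')$. By the instruction axioms, exactly $k_j'$ tuples of $\rn{Out}^u_j$ have $u$-value $v$. Also, some tuple of $\rn{Next}^u$ has $u$-value $v$ and a $\bar u$-value $v'\in A^{\bar u}_{s'}$. The chain~\eqref{ax:carry} composes to a bijection $f\colon\rn{Out}^u_j\to\rn{In}^{\bar u}_j$. For each $t$, the elements $t[u]$ and $f(t)[\bar u]$ are the $u$- and $\bar u$-values of one tuple of $T^u_{j,1}$. By~\eqref{ax:anchor}, they are also those of one tuple of $\rn{Next}^u$. So~\eqref{ax:next} gives $t[u]=v$ iff $f(t)[\bar u]=v'$. Hence $(v',\bar u)$ represents the successor, and the run is infinite.

($\Leftarrow$) Let $(s_i,k_{i,1},k_{i,2})_{i\ge0}$ be the run. Take $\Delta=\mathbb N$, with arbitrary objectification functions. Let $u_i$ be $p$ for even $i$ and $q$ for odd $i$. Define the $\U$-tuple $t_{i,k}$ by
\[
t_{i,k}[u_i]=i,\qquad t_{i,k}[\bar u_i]=i+1,\qquad
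t_{i,k}[r]=\begin{cases}0&\text{if }r\in P\setminus\{p,q\},\\ k&\text{if }r\notin P.\end{cases}
\]
Let $\rn{Start}$ contain all $X_1$-tuples with $p$-value $0$. For each $i$, with $u=u_i$, put $i$ in $A^u_{s_i}$ and put $t_{i,0}[W^u_m]$ in $\rn{Next}^u$. Then, for each $j$ and $1\le k\le k_{i+1,j}$:
\begin{itemize}
\item put in each relation of the chain~\eqref{ax:carry} the restriction of $t_{i,k}$ to its signature;
\item put in $L^u_{j,l}$ the tuple $t_{i,k}[W^u_l]$, with every attribute outside $W^u_0\cap\dots\cap W^u_l$ reset to $0$.
\end{itemize}
Each $X^u_l$ contains $p$ or $q$, and also an attribute outside $P$. So, for fixed $u$, the tuple $t_{i,k}[X^u_l]$ determines $i$ and $k$, and~\eqref{ax:carry} holds. The rule in the second item gives our tuple of $T^u_{j,1}$ for $l=0$ and our tuple of $\rn{Next}^u$ for $l=m$. For consecutive $l$ it gives tuples agreeing on their common attributes. So~\eqref{ax:anchor} holds. Axiom~\eqref{ax:next} holds because each step contributes one tuple.

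Since $\bar u_i\notin X^{u_i}_0$, the tuples $t_{i-1,k}$ and $t_{i,k}$ agree on $X^{u_i}_0$ for $i\ge1$. Therefore the tuples with $u_i$-value $i$ in $\rn{In}^{u_i}_j$ are the $t_{i,k}[X^{u_i}_0]$ with $1\le k\le k_{i,j}$. Those in $\rn{Out}^{u_i}_j$ are the ones with $1\le k\le k_{i+1,j}$. The remaining axioms follow.\qed
\end{proof}

A single overlap does not suffice for this construction, but it does allow an exponential torus to be built. We adapt the reduction of Tobies for description logics with nominals~\cite{Tob00}. A key on the shared attribute plays the part of the nominal. The following problem is \NExp-hard~\cite{BGG97}: given tiles with horizontal and vertical compatibility relations, a number $n$ in unary, and tiles for an initial segment of the first row, decide whether they extend to a tiling of $(\mathbb Z/2^n\mathbb Z)^2$.

\begin{theorem}\label{th:hard}
For every fixed projection signature $\T$ that is not a multitree, satisfiability of plain knowledge bases over $\T$ is \NExp-hard.
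\end{theorem}
\begin{proof}
Take overlapping $X,X'\subseteq Y$ in $\T$, and attributes $p\in X\cap X'$, $a\in X\setminus X'$ and $b\in X'\setminus X$. Let $\rn{Pos}$ have signature $X$. Its \emph{marks} are subrelations, one for each tile and one for each of the $2n$ coordinate bits. For each direction $\delta\in\{(1,0),(0,1)\}$, add
\[
\rn{Pos}\Leftrightarrow E^\delta_1\Leftrightarrow E^\delta_2\Leftrightarrow E^\delta_3\Leftrightarrow\rn{Pos},
\]
where $E^\delta_1,E^\delta_2,E^\delta_3$ have signatures $Y,X',Y$. This chain composes to a permutation $f_\delta$ of $\rn{Pos}$ that preserves $p$-values. For each mark $L$, add fresh relations $L^\delta\sqsubseteq\rn{Pos}$ and $L^\delta_i\sqsubseteq E^\delta_i$ with
$L^\delta\Leftrightarrow L^\delta_1\Leftrightarrow L^\delta_2\Leftrightarrow L^\delta_3\Leftrightarrow L$. Then $L^\delta=f_\delta^{-1}(L)$.

Using $\rn{Pos}\setminus R$ as negation, inclusions can now express any propositional condition on the marks of $t$ and $f_\delta(t)$. In polynomial size we state that each tuple has exactly one tile, that $f_\delta$ adds $\delta$ to the coordinates modulo $2^n$, and that the compatibility and initial conditions hold. Let $O$ be $\rn{Pos}$ minus all coordinate bits. With a fresh $\rn{Start}$ of signature $X$, add
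\[
\top\sqsubseteq\exists^{\le1}[p]O,\qquad\top\sqsubseteq\exists[a]\sigma_{p:\exists[p]\rn{Pos}}\rn{Start}.
\]

In a model $\rn{Pos}$ is nonempty. Fix a $p$-value occurring in it, and classify the tuples with that value by their coordinates. Each $f_\delta$ injects a class into the next one, cyclically, so all classes have the same size. By the key on $O$ this size is one. We thus obtain a tiling.

Conversely, given a tiling, take a countably infinite domain containing the torus. Let $t(z,z')$ be the $Y$-tuple with $a$-value $z$, $b$-value $z'$, and a fixed constant elsewhere. For each position $z$, put $t(z,z)[X]$ in $\rn{Pos}$ with the marks of $z$. Put $t(z,z)$ in $E^\delta_1$, $t(z,z)[X']$ in $E^\delta_2$, and $t(z+\delta,z)$ in $E^\delta_3$. Define the relations $L^\delta_i$ and $L^\delta$ by transporting $L$ along these bijections, and let $\rn{Start}$ contain all $X$-tuples. All axioms then hold.\qed
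\end{proof}

\section{Mapping Ternary \DLRz to $\mathcal C^2$}

Satisfiability in $\mathcal C^2$, two-variable first-order logic with counting, is in \NExp even when numbers are written in binary~\cite{PH05}. We use this to match Theorem~\ref{th:hard} in a case that includes the running example.

\begin{theorem}\label{th:ternary}
Satisfiability is in \NExp for knowledge bases without nominals and objectification over zigzag-free projection signatures of arity at most three.
\end{theorem}
\begin{proof}
In arity three every cell has the form $[X]$: if $P\notin\T$, the components of $\T[P]$ are single triples. By Proposition~\ref{prop:examples}, a triple contains at most two pairs of $\T$. The top of a diamond is a triple containing exactly two. These are its only children, and the bottom is their common attribute. Diamonds sharing an arrow have the same bottom.

So, taking $V$ to be all cells, each block is a single arrow or a union of diamonds with one singleton bottom. The top of a diamond lies in just one block. Every other vertex with at least two attributes has outgoing arrows in two different blocks.

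A \emph{sample} consists of one coloured diagram on each block, such that:
\begin{enumerate}
\item each satisfies (D1) and (D2), and has no twins at tops of diamonds;
\item blocks with a common vertex use the same set of colours there;
\item the same nonempty set of labels is used at all vertices $[p]$.
\end{enumerate}
Let $\ell$ bits suffice to write a vertex and a colour; $\ell$ is polynomial in the input. A diagram satisfying $\gamma(\KB)$ restricts to a sample. In each block, keep for every colour used one fibre containing it. This leaves a sample with at most $2^\ell$ fibres per block.

Conversely, given a sample, replace each of its diagrams by $\omega$ disjoint copies. Each colour used then occurs $\omega$ times, and has an infinite image under every arrow leaving its vertex. At each vertex, identify the sets from the different blocks by colour-preserving bijections. If the vertex has outgoing arrows in several blocks, choose the bijection between two of them by Lemma~\ref{lem:match}; this excludes twins there. By (F2) the result is a diagram on $H$, and it satisfies (D1)--(D4).

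By Lemma~\ref{lem:map}, it remains to describe samples with at most $2^\ell$ fibres per block by a $\mathcal C^2$ sentence of polynomial size. Its elements are those of the sample, except at tops of diamonds. Unary predicates record the block, the vertex, the colour, and an $\ell$-bit index of the fibre. We require that each element has exactly one element at the root with the same block and index. This defines the arrows into the root.

An element at the top of a diamond is represented by the pair of its two images. Binary predicates record the presence and the colour of such a pair. Its two elements must be at the right vertices and must share their block and index. This captures both commutation and the absence of twins.

Condition (D1) and the preservation of labels are now universal two-variable statements. Items 2 and 3 do not involve tops of diamonds, and are expressed by $\forall x\exists y$ and $\exists x$ statements. For each arrow, the preimages of $y$ correspond bijectively to the $x$ satisfying a quantifier-free formula in $x,y$, and their colours can be read from $x,y$.

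It remains to express~\eqref{eq:sum}. Let $w$ be least with $N<2^w$. For each arrow, each $R$ and each $i<w$, let $n_i(y)$ be the number of preimages of $y$ whose $\#_R$ has bit $i$ set, truncated at $2^w$. Store $n_i(y)$ in binary in fresh unary predicates. The value $2^w$ is certified by a quantifier $\exists^{\ge2^w}$. A smaller value is certified by partitioning these preimages, with fresh binary predicates, into parts indexed by $j<w$. Part $j$ must have exactly $2^j$ elements if bit $j$ of the stored value is set, and none otherwise. Equation~\eqref{eq:sum} becomes $\#_R(y)=\min(N,\sum_i2^in_i(y))$. This is checked by a Boolean circuit of polynomial size, whose gates are further unary predicates.

A satisfiable $\mathcal C^2$ sentence has a countable model, so our sentence is satisfiable iff \KB is.\qed
\end{proof}

Combining the four theorems with Propositions~\ref{prop:fo} and~\ref{prop:examples}, we obtain the classification.

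\begin{corollary}
Let $\T$ be a projection signature.
\begin{enumerate}
\item Satisfiability and entailment in \DLRp over $\T$, with or without nominals, are decidable iff $\T$ is zigzag-free.
\item Suppose $\T$ has arity three and is not a multitree. If it contains a triple together with all three of its pairs, satisfiability over $\T$ is undecidable. Otherwise it is decidable, and it is \NExp-complete for knowledge bases without nominals and objectification.
\end{enumerate}
\end{corollary}

\end{document}
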